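# The Bias of Lazy Variable Importance for Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring the importance of a variable by deleting it and refitting is expensive for neural networks. Lazy variable importance replaces the refit by a linear regression on the gradients of the network trained on all variables. We ask whether those gradients can represent the reduced model, and show that in high dimension they typically cannot. Our results concern single-index models with $p$ correlated Gaussian covariates and any rotation-equivariant training rule. This includes stochastic gradient descent from a Gaussian initialization, at any depth and with unlimited data and time. With $o(p^{K+1})$ parameters, lazy training overestimates importance by at least an explicit Taylor remainder of order $K$, and this constant is sharp. In a probit model, its confidence intervals have limiting coverage zero for networks of polynomial size as soon as $p\gg\log n$. Retraining a single neuron remains valid until $p$ is nearly $\sqrt n$. For deleting subsets of variables, we prove lower bounds for two-layer networks at every choice of weights.

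## 1 Introduction

When a neural network informs a scientific conclusion, one wants to know which inputs carry information about the response, with a measure of uncertainty. A standard approach is to compare the error of the full model with that of a reduced model fitted without the input [LGR+18, WGSC23]. This requires one additional training run per input.

Gao, Stevens, Willett and Raskutti [GSWR22] proposed a shortcut, LazyVI. It replaces the deleted variable by its mean, linearizes the network at the trained full model, and solves a ridge regression. Their guarantee rests on conditions relating the trained tangent kernel to the reduced model. The early stopping analysis of [SR24] assumes that the reduced model lies in the kernel's Hilbert space, and the extension to classification in [SPKS26] assumes a rate of eigenvalue decay. This leaves a prior question unexamined. *Does training the full model produce gradients that can represent the reduced model?*

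There is good reason to expect so, since both models describe the same distribution and their inputs differ in one coordinate. We show that the answer is no. Deleting a correlated variable tilts the relevant direction toward the variables that predict it, and the tilt depends on which coordinate axis is deleted. Gradient descent may learn everything about the geometry of the distribution, but it has no notion of coordinate axes. Its gradients must therefore be prepared for every possible tilt.

Polynomial barriers for linearized networks are known at random weights [YS19, GMMM21]. The closest result for learned features is [DKL+24]: after one gradient step, with width and sample size proportional to the dimension, a two-layer network does no better than a kernel in the directions it has not learned. Our barrier holds at every degree and depth, after arbitrarily much training. We build on the equivariance arguments of [Ng04, AB22] and the dimension argument of Barron [Bar93] (see also [Hsu25]). These do not apply directly, because rotating the deleted axis also moves the hyperplane that carries the data. The rotated problems then have mutually singular input distributions. We overcome this by finding affine subspaces on which they can be compared.

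Our main contribution is thus a **sharp lower bound on the bias of lazy variable importance at the trained network**, with no assumptions on its kernel.

## 2 Notation and Preliminaries

Given a covariance matrix $\Sigma$, let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and put $\Omega=\Sigma^{-1}$. The response $Y$ is square integrable and has a fixed conditional law that depends on $X$ only through $Z=\beta^\top X$. Write
$$f_0(X)=\mathbb E[Y\mid X]=g(Z),$$
where $g$ is continuous and of polynomial growth. The *probit model* has $Y\in\{0,1\}$ and $g=\Phi$, the normal distribution function.

Let $X^{(j)}$ be $X$ with coordinate $j$ replaced by its mean, zero. The reduced model and the importance of variable $j$ are
$$f_{0,-j}(X^{(j)})=\mathbb E[Y\mid X_{-j}],\qquad \mathrm{VI}_j=\mathbb E\big(f_0(X)-f_{0,-j}(X^{(j)})\big)^2 .$$
We write $\|\cdot\|$ and $\|\cdot\|_j$ for the $L^2$ norms under $X$ and $X^{(j)}$, and $|\cdot|$ for Euclidean norms. When $\Sigma$ is random, these definitions are conditional on $\Sigma$.

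A network has the form $h_\theta(x)=\chi(Wx;\omega)$ with $\theta=(W,\omega)\in\mathbb R^M$. Its first layer is fully connected, and the rest is arbitrary. We assume that $h_\theta$ and its parameter derivatives are jointly Borel and have polynomial growth in $x$. For ReLU units we use the derivatives computed by backpropagation. The *tangent space* is
$$\mathcal T(\theta)=\operatorname{span}\{h_\theta,\ \partial_{\theta_1}h_\theta,\dots,\partial_{\theta_M}h_\theta\}.$$
For an orthogonal matrix $R$, put $\theta R=(WR,\omega)$. Then $h_{\theta R}=h_\theta\circ R$ and $\mathcal T(\theta R)=\mathcal T(\theta)\circ R$.

Finally, $H_k$ denotes the orthonormal Hermite polynomial of degree $k$. We expand $g=\sum_k\hat g_kH_k$ and set $\Gamma(t)=\sum_k\hat g_k^2t^k$.

## 3 Estimating Variable Importance

We study two designs as $p\to\infty$, with $\alpha,\rho\in(0,1)$ fixed. In both, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$, and $\beta$ may have as few as two nonzero entries.

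**Example 3.1 (generic covariance).** Let $\Sigma=O\Lambda O^\top$, where $O$ is a uniformly random orthogonal matrix and $\Lambda$ is deterministic, with
$$p^{-1}\operatorname{tr}\Lambda\to1,\qquad p^{-1}\operatorname{tr}\Lambda^{-1}\to(1-\rho^2)^{-1}.$$
Let $\beta$ be any deterministic unit vector with $\beta_j=\alpha$. Statements that hold with probability tending to one then describe most covariance matrices with the given spectrum.

**Example 3.2 (correlated pairs).** Let $X=(U,V)$, where the $p/2$ pairs $(U_i,V_i)$ are independent, with unit variances and correlation $\rho$. The deleted variable is $X_j=U_1$. Let $\beta=(bw,b'w)$, where $|w|=1$, $w_1=\alpha$, and the constants $b\ne0$ and $b'$ make $\operatorname{Var}Z=1$.

In both examples, $\rho^2$ is the limiting $R^2$ of $X_j$ on the other variables. Define
$$v_2=\beta_j^2(1-\rho^2),\qquad v_1=v_2\,\frac{\rho^2(1-\alpha^2)}{1-\rho^2(1-\alpha^2)},\qquad v_0=1-v_1-v_2. \tag{1}$$
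These numbers split the variance of $Z$. The part $v_2$ is lost by the deletion, so $\mathrm{VI}_j\to\Gamma(1)-\Gamma(v_0+v_1)$. We will see that $v_0$ can be recovered without knowing which axis was deleted, while $v_1$ cannot.

Suppose a full model $h_{\theta_f}$ and a reduced model $\hat h$ are fitted on $n$ observations. On $n$ fresh observations, compute
$$t_i=\big(Y_i-\hat h(X_i^{(j)})\big)^2-\big(Y_i-h_{\theta_f}(X_i)\big)^2 .$$
The estimator $\widehat{\mathrm{VI}}_j$ is the average of the $t_i$, and the Wald interval uses their sample variance. Conditionally on the fitted models, the estimator has mean
$$\mathrm{VI}_j+\|\hat h-f_{0,-j}\|_j^2-\|h_{\theta_f}-f_0\|^2. \tag{2}$$

### 3.1 Retrain

Inference in these designs is easy if we are willing to retrain.

**Proposition 3.3.** *In the probit model, fit both models by least squares over the single neurons $\{\Phi(w^\top x):|w|\le n\}$. If $p\log n=o(\sqrt n)$, the Wald interval has asymptotically nominal coverage in both examples.*

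### 3.2 Lazy Training

The lazy reduced model is
$$\tilde h=h_{\theta_f}+\langle\Delta\theta,\nabla_\theta h_{\theta_f}\rangle, \tag{3}$$
where [GSWR22] choose $\Delta\theta$ by ridge regression. For every choice of $\Delta\theta$, the middle term of (2) is at least
$$\mathrm{bias}_j(\theta_f):=\min_{h\in\mathcal T(\theta_f)}\|h-f_{0,-j}\|_j^2 .$$
When the full model is accurate, this is an upward bias that neither tuning nor more data for the ridge regression can remove.

## 4 Lazy Training at the Trained Network

### 4.1 Theoretical Limits

We make one assumption about how the full model is trained.

**Assumption 4.1.** *The law of $\theta_f$ is determined by $(\Sigma,\beta)$. For every orthogonal $R$, replacing $(\Sigma,\beta)$ by $(R^\top\Sigma R,R^\top\beta)$ replaces this law by the law of $\theta_fR$.*

The assumption holds for stochastic or full-batch gradient descent when $W$ is initialized with i.i.d. centered Gaussian entries, independently of $\omega$ [Ng04]. Indeed, $h_{\theta R}(R^\top x)=h_\theta(x)$, and $\theta\mapsto\theta R$ is an isometry that preserves the initial law. It therefore maps the trajectory on the inputs $X_i$ to the trajectory on $R^\top X_i$. This argument allows any loss, step sizes, momentum, weight decay and validation-based stopping. It also allows any sample size, including training on the population loss.

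**Theorem 4.2.** *Fix $K\ge0$, and let*
$$B_K=\Gamma(v_0+v_1)-\sum_{l=0}^K\frac{\Gamma^{(l)}(v_0)}{l!}\,v_1^l=\sum_{k\ge l>K}\hat g_k^2\binom kl v_1^lv_0^{k-l}.$$

*(a) In either example, if Assumption 4.1 holds and $M=o(p^{K+1})$, then*
$$\mathrm{bias}_j(\theta_f)\ge B_K-o_p(1).$$

*(b) In Example 3.1, for $K\ge1$ and $\varepsilon>0$, there is a rule satisfying Assumption 4.1 that produces a two-layer network with $M=O(p^K)$ and $\mathrm{bias}_j(\theta_f)\le B_K+\varepsilon+o_p(1)$.*

If $g$ is not a polynomial, then $B_K>0$ for all $K$. In that case no network of size polynomial in $p$ gives a consistent lazy reduced model. Part (b) shows that the constant is optimal within Assumption 4.1; we do not claim that gradient descent attains it.

The bias can exceed the importance itself. In Example 3.2, take $\rho=0.99$, $Z\propto\sum_{i\le10}(U_i-\rho V_i)$ and $g=H_2$. Then $\mathrm{VI}_j=0.19$, while $B_1=v_1^2\approx0.56$. More generally, take $Z\propto w^\top(U-\rho V)$ and $g=H_{K+1}$, and let $\rho\to1$ and then $\alpha\to0$. Then $\mathrm{VI}_j\to0$ while $B_K\to1=\operatorname{Var}f_0$, so a nearly redundant variable is credited with the entire signal.

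Inference needs a bias of order $o(n^{-1/2})$, and it fails in much lower dimension.

**Theorem 4.3.** *Consider the probit model in either example, with $n\to\infty$.*

*(a) If Assumption 4.1 holds, $M\le n^{O(1)}$ and $p/\log n\to\infty$, then $n^c\,\mathrm{bias}_j(\theta_f)\to\infty$ in probability for every $c>0$.*

*(b) If $p=O(\log n)$, some rule satisfying Assumption 4.1 has $M\le n^{O(1)}$ and $\mathrm{bias}_j(\theta_f)\le1/n$.*

**Corollary 4.4.** *In the setting of Theorem 4.3(a), suppose that for some $c>0$,*
$$\|h_{\theta_f}-f_0\|=O_p(n^{-c}),\qquad \min_{h\in\mathcal T(\theta_f)}\|\hat h-h\|_j=O_p(n^{-c}).$$
*Suppose also that, given the fits, $h_{\theta_f}(X)$ and $\hat h(X^{(j)})$ have fourth moments $O_p(1)$. Then the coverage of the Wald interval tends to zero.*

The second displayed condition is automatic for (3). The algorithm of [GSWR22] evaluates the nonlinear network $h_{\theta_f+\Delta\theta}$, and its analysis places this network within $O(n^{-1/4})$ of (3) (Lemma 4.6 there). The second condition holds whenever that approximation does. In our setting, that approximation and the $n^{-1/4}$ rate for the reduced model in their Theorem 4.4 cannot both hold.

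### 4.2 Proof Overview

We prove the lower bounds for any *equivariant linear model*. This consists of a random parameter $\vartheta$ satisfying Assumption 4.1 and a space $\mathcal L(\vartheta)$ with $\mathcal L(\vartheta R)=\mathcal L(\vartheta)\circ R$. The space is spanned by $D$ jointly Borel functions of polynomial growth. The tangent space is the case $D=M+1$.

Let $e$ be the $j$-th coordinate vector. Given a subspace $N\perp\beta$, let $P_N$ be the projection onto $N$, and let $O(N)$ be the group of orthogonal maps fixing $N^\perp$ pointwise. Define
$$a=e-P_Ne,\qquad F=\big(N+\operatorname{span}\{a,\Omega a,\beta\}\big)^\perp,\qquad S=P_{F^\perp}X^{(j)} .$$
Given $\Sigma$, split $Z$ into the independent Gaussian variables
$$Z_0=\mathbb E[Z\mid S],\qquad Z_1=\mathbb E[Z\mid X_{-j}]-Z_0,\qquad Z_2=Z-Z_0-Z_1,$$
and write $v_i(\Sigma)$ for their variances.

**Lemma 4.5.** *Let $d_p\to\infty$ with $d_p=o(p)$. In either example there is a deterministic $N\perp\beta$, of dimension $d\ge d_p$, such that:*

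1. *$(R^\top\Sigma R,\vartheta R)$ has the same law as $(\Sigma,\vartheta)$ for all $R\in O(N)$;*
2. *$v_i(\Sigma)\to v_i$ in probability for $i=0,1,2$.*

*In Example 3.2, this holds after a random rotation of $V$ that leaves the law of the bias unchanged.*

Since $F\subset e^\perp$, the *fibers* $x+F$ partition the hyperplane that carries $X^{(j)}$. On each fiber we use two Gaussian laws. The first, $\mu$, is the conditional law of $X^{(j)}$. The second, $\nu$, has density proportional to the density $\varphi_\Sigma$ of $X$. Thus $\mu$ describes deleting $X_j$, and $\nu$ describes observing $X_j=0$. Put
$$\eta(x)=-e^\top\Omega x/\sqrt{\Omega_{jj}} .$$
On a fiber, both $f_{0,-j}$ and $d\mu/d\nu$ are functions of $\eta$ alone. Let $\ell$ and $\tau^2$ be the mean and variance of $\eta$ under $\nu$. Let $\Pi_\mu$ and $\Pi_\nu$ be the projections onto the restriction of $\mathcal L(\vartheta)$ to the fiber, in $L^2(\mu)$ and $L^2(\nu)$.

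We evaluate these objects at a fresh point $x=X^{(j)}$. For a constant $L$, define the event
$$\mathcal E_L=\Big\{\max\big(|\eta(x)|,|\ell|,|\beta^\top x|,1/\tau\big)\le L,\quad \sqrt d\,|e^\top P_Nx|<L|P_Nx|\Big\}.$$

**Lemma 4.6.** *Let $k\ge1$. Let $\psi$ be a function of $\eta$, chosen measurably from $(\Sigma,S)$, with $\|\psi\|_\nu\le1$. Suppose that $\psi$ is orthogonal in $L^2(\nu)$ to all polynomials in $\eta$ of degree less than $k$. Then, for a constant $C$ depending only on $\kappa$ and $L$,*
$$\mathbb E\big[\|\Pi_\nu\psi\|_\nu^2\,\mathbf 1_{\mathcal E_L}\big]\le\sqrt{D\,(Ck/d)^k}.$$

The reason is that a large group of rotations fixes each fiber pointwise. These rotations leave the available features unchanged, but send $\eta$ to nearly uncorrelated variables. Consequently, when $D=o(d^{K+1})$, the lazy model can fit only the components of degree at most $K$ in $Z_1$. The remaining components have squared norm $B_K$.

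## 5 Discussion and Extended Applications

The obstruction is tied to imputing the marginal mean. Suppose $X_j$ is replaced by its conditional mean, as is common in prediction with missing values [LJSV21], giving an input $\hat x$. Then the reduced model is a function of $\beta^\top\hat x$, the index that the full model already uses. By Section A.2.5, $O(\log(1/\varepsilon))$ powers of this index approximate it within $\varepsilon$, in any dimension. This suggests a remedy, although we do not prove an inferential guarantee for it.

Our results have two main limitations beyond Gaussian covariates. Assumption 4.1 excludes optimizers that use coordinates, such as Adam, and initializations that are not rotation invariant. Also, the results say nothing about updates that leave the lazy regime. The following extensions weaken some of these restrictions.

### 5.1 Early Stopping and Regularization

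The bound on the number of parameters can be replaced by a bound on the size of the update.

**Proposition 5.1.** *Let Assumption 4.1 hold, with $M$ arbitrary. Suppose that*
$$|\Delta\theta|^2\,\big\||\nabla_\theta h_{\theta_f}|\big\|_j^2=O_p(M')$$
*for a deterministic $M'\ge1$. Then Theorems 4.2(a) and 4.3(a) hold for $\|\tilde h-f_{0,-j}\|_j^2$, with $M'$ in place of $M$.*

Let $L_0$ be the mean squared training error of $h_{\theta_f}$ on the masked data. Ridge regression with penalty $\lambda$ gives $|\Delta\theta|^2\le L_0/\lambda$. Gradient flow on the linearized model, run for time $t$, gives $|\Delta\theta|^2\le tL_0$. So if $L_0$ and the trace of the population kernel are bounded, the failure persists at every width, unless $1/\lambda$ or $t$ is superpolynomial in $n$.

Higher-order expansions do not help either. The parameter derivatives of order at most $r$, when they exist and have polynomial growth, span an equivariant linear model with $D\le(M+1)^r$. Hence Theorem 4.3(a) applies to Taylor expansions of every fixed order.

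### 5.2 Shapley Values

Shapley importance [WF20] and remove-and-retrain benchmarks [HEKK19] need reduced models for many subsets $I$ of deleted variables. Define $\mathrm{bias}_I$ in the same way as $\mathrm{bias}_j$. For two-layer networks
$$h_\theta(x)=c_0+\sum_{i\le m}c_i\,\sigma(w_i^\top x+b_i),$$
we can now drop Assumption 4.1 altogether.

**Theorem 5.2.** *(a) Let $\sigma$ and $g$ be the ReLU. Fix $s\ge1$, $p\ge2s+2$, $m$ and $\varepsilon>0$. There is a singular Gaussian design with $\operatorname{Var}Z=1$ in which every set of $s$ variables has importance zero, but for every $\theta$, all except at most $m$ of these $\binom ps$ sets satisfy*
$$\mathrm{bias}_I(\theta)\ge\tfrac14-\tfrac1{2\pi}-\varepsilon .$$
*Conversely, in this design any $m$ of the sets can be given bias zero.*

*(b) Take the covariates of Example 3.2, with $Z=(p/2)^{-1/2}\sum_iU_i$, and any $\sigma$ and $g$. Delete each variable independently with probability $t\in(0,1)$. If $K\ge1$ and $m=o(p^K)$, then*
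$$\liminf_{p\to\infty}\ \inf_\theta\ \mathbb E_I\,\mathrm{bias}_I(\theta)\ge\sum_{k>K}\hat g_k^2\big(\rho^2(1-\rho^2)\,t(1-t)^2\big)^k .$$

In (a), each reduced model is a single neuron, so the lazy network must be as wide as all the retrained networks together. This width is exponential in $p$ when $s\asymp p$. It complements the construction of [LPJ+20], which uses one unit per pattern of missing values. Part (b) gives a superpolynomial requirement for non-polynomial links under bounded condition number. Both parts concern the errors of the reduced models, which could partly cancel in a Shapley value.

## Appendix A: Supporting Lemmas and Proofs

### A.1 Supporting Lemmas

**Lemma A.1.** *Given $\Sigma$, the following hold.*

*(i) The density of $X^{(j)}$ on $e^\perp$ is $\sqrt{2\pi/\Omega_{jj}}\,\varphi_\Sigma\exp(\eta^2/2)$. Moreover,*
$$Z_0+Z_1=\beta^\top x+\beta_j\eta(x)/\sqrt{\Omega_{jj}},\qquad v_2(\Sigma)=\beta_j^2/\Omega_{jj}.$$

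*(ii) On each fiber, $d\mu/d\nu=\exp(\eta^2/2)/A$, where*
$$A=(1-\tau^2)^{-1/2}\exp\Big(\frac{\ell^2}{2(1-\tau^2)}\Big)\ge1 .$$
*In particular, $\|h\|_\nu^2\le A\|h\|_\mu^2$. Under $\mu$, the variable $\eta$ has mean $\ell/(1-\tau^2)$ and variance $\tau^2/(1-\tau^2)$. Also*
$$(1-\tau^2)^{-1}\le\kappa^2,\qquad \tau^2=\frac{v_1(\Sigma)}{v_1(\Sigma)+v_2(\Sigma)}.$$

*(iii) For every $\varepsilon>0$ there is an $L$ such that $\mathbb P(\mathcal E_L\mid\Sigma)\ge1-\varepsilon$ with probability tending to one.*

*Proof.* For (i), complete the square in $t$ in $\varphi_\Sigma(x+te)$.

The formulas for $A$ and for the law of $\eta$ follow by a second Gaussian integral. Since $\beta^\top x$ is constant on fibers, $v_1(\Sigma)=v_2(\Sigma)\tau^2/(1-\tau^2)$. Next,
$$\mathbb E\,\eta(X^{(j)})^2=\Omega_{jj}\Sigma_{jj}-1\le\kappa^2-1.$$
This gives $(1-\tau^2)^{-1}\le\kappa^2$ and $\mathbb E\ell^2\le\kappa^2$.

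For (iii), the variables $\eta$, $\ell$, $\beta^\top x$ and $e^\top P_Nx$ have second moments bounded uniformly in $\Sigma$. Also $|P_Nx|\ge|P_NX|-|X_j|$, and $\kappa|P_NX|^2$ stochastically dominates $\chi^2_d$. Finally, $\tau^2\to v_1/(v_1+v_2)>0$ by Lemma 4.5, whose proof does not use (iii). ∎

**Lemma A.2.** *For every $C\ge1$ there is a $c\in(0,1)$ with the following property. If $|u_0|\le C$ and $1/C\le|u_1|\le1$, then for every $k\ge1$, the function $t\mapsto\Phi(u_0+u_1t)$ has a Hermite coefficient of order $k$ or $k+1$ with absolute value at least $2c^k$.*

*Proof.* Put $y=u_0/\sqrt{1+u_1^2}$ and $r=|u_1|/\sqrt{1+u_1^2}$. For standard normal $t$, we have $\mathbb E\Phi(u_0+u_1t)=\Phi(y)$. Differentiate this $k$ times in $u_0$ and integrate by parts. The coefficient of order $k$ then has absolute value
$$r^k\,|H_{k-1}(y)|\,\Phi'(y)/\sqrt k .$$
Let $m_i=\max(|H_i(y)|,|H_{i+1}(y)|)$. The recurrence $\sqrt i\,H_{i-1}=yH_i-\sqrt{i+1}\,H_{i+1}$ gives $m_{i-1}\le(|y|+2)m_i$. Since $m_0\ge1$, we get $m_{k-1}\ge(C+2)^{-(k-1)}$, and the claim follows. ∎

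### A.2 Missing Proofs

#### A.2.1 Proof of Lemma 4.5

By Assumption 4.1, claim 1 follows once the law of $\Sigma$ is invariant under $O(N)$, because this group fixes $\beta$.

*Example 3.2.* Take $N=\{(y,0):y\perp w\}$, of dimension $p/2-1$. Replace $V$ by $R_0^\top V$, where $R_0$ is uniform among the orthogonal matrices fixing $w$. This map fixes $\beta$ and $e$ and commutes with the deletion. By equivariance, the bias has the same law for every $R_0$. The off-diagonal block of the covariance is now $\rho R_0$, whose law is invariant under $O(N)$.

Here $a=\alpha(w,0)$ and $\Omega a\propto(w,-\rho w)$. In the original coordinates, $S$ therefore carries the same information as $(U_{-1},w^\top V)$. The variable $Z-\beta_jU_1$ is a function of $S$, and $U_1\mid X_{-j}\sim\mathcal N(\rho V_1,1-\rho^2)$. Hence
$$v_2(\Sigma)=v_2,\qquad v_1(\Sigma)=\beta_j^2\rho^2\operatorname{Var}(V_1\mid S).$$
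Given $U_{-1}$, the variable $w^\top V$ reveals $\alpha V_1$ plus independent noise of variance $(1-\rho^2)(1-\alpha^2)$. So
$$\operatorname{Var}(V_1\mid S)=\frac{(1-\rho^2)(1-\alpha^2)}{1-\rho^2(1-\alpha^2)},$$
which gives (1).

*Example 3.1.* Invariance is immediate. Write $e=\alpha\beta+\sqrt{1-\alpha^2}\,u$ with $u$ a unit vector orthogonal to $\beta$. Take $N=\operatorname{span}(u)\oplus N_0$, where $N_0\perp\beta,u$ and $d=\lceil d_p\rceil$. Then $a=\alpha\beta$. Since $e^\top x=0$, the vector $S$ is equivalent to $(P_{N_0}X,S')$, where
$$S'=(\beta^\top x,\ \beta^\top\Omega x).$$
For $y,y'\in\{\beta,u\}$, second moments on the sphere give
$$y^\top\Sigma y'\to y^\top y',\qquad y^\top\Omega y'\to\frac{y^\top y'}{1-\rho^2},\qquad \mathbb E|P_{N_0}\Sigma y|^2\le\frac{\kappa^2d}{p-1}\to0,$$
the first two in probability.

Consider $G=(\beta^\top X,u^\top X,\beta^\top\Omega X,u^\top\Omega X)$. Its last two entries are independent of $P_{N_0}X$. So its covariance and its conditional covariance given $P_{N_0}X$ converge to the same nonsingular matrix. The variables $Z$, $Z_2=\alpha e^\top\Omega X/\Omega_{jj}$ and $S'$ are linear in $G$, with convergent coefficients. The two entries of $S'$ remain linearly independent in the limit.

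In Example 3.2 with $\beta=(w,0)$, all the displayed limits hold with equality. The variances $v_i(\Sigma)$ therefore converge to the values computed there. The same conclusion holds if $S$ is replaced by $S'$. ∎

#### A.2.2 Proof of Lemma 4.6

Set $\psi=0$ when $\tau<1/L$. On $\mathcal E_L$, Lemma A.1(i) bounds the density of $X^{(j)}$ by $C\varphi_\Sigma$. The expectation in the lemma is therefore at most
$$C\int\mathbb E_{\Sigma,\vartheta}\big[\varphi_\Sigma(x)\,\|\Pi_\nu\psi\|_\nu^2\big]\,dx, \tag{4}$$
where the integral runs over the $x\in e^\perp$ with $\sqrt d\,|e^\top P_Nx|<L|P_Nx|$.

Fix such an $x$, and put $N'=N\cap x^\perp$, of dimension $d-1$. By Lemma 4.5, we may replace $(\Sigma,\vartheta)$ in the integrand by $(R^\top\Sigma R,\vartheta R)$, with $R$ uniform on $O(N')$ and independent of $(\Sigma,\vartheta)$.

This replacement leaves $F$ unchanged, because $R^\top\Omega Ra\in\Omega a+N$. Moreover, $R$ fixes every point of $x+F$. So $\varphi_\Sigma(x)$, the measure $\nu$ and the projection $\Pi_\nu$ are all unchanged. On the fiber, $\eta$ becomes
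$$\eta_R(y)=-\frac{(Re)^\top\Omega y}{\sqrt{(Re)^\top\Omega(Re)}} .$$
Write $\tau_R$ and $\psi_R$ for the corresponding versions of $\tau$ and $\psi$.

Now fix $(\Sigma,\vartheta)$, and let $R'$ be an independent copy of $R$. Since $\Pi_\nu$ has rank at most $D$, Cauchy–Schwarz for Hilbert–Schmidt operators gives
$$\mathbb E_R\|\Pi_\nu\psi_R\|_\nu^2=\operatorname{tr}\big(\Pi_\nu\,\mathbb E_R[\psi_R\otimes\psi_R]\big)\le\sqrt{D\,\mathbb E_{R,R'}\langle\psi_R,\psi_{R'}\rangle_\nu^2}. \tag{5}$$
Let $r$ be the correlation of $\eta_R$ and $\eta_{R'}$ under $\nu$, set to zero if $\min(\tau_R,\tau_{R'})<1/L$. The Hermite expansions of $\psi_R$ and $\psi_{R'}$ start at degree $k$ or later. Hence $|\langle\psi_R,\psi_{R'}\rangle_\nu|\le|r|^k$.

It remains to bound $r$. The covariance $Q$ of $\nu$ has range $F$ and satisfies $Q\preceq\Sigma$. So $J=\Omega Q\Omega$ has operator norm at most $\kappa$, and $Ja=0$. We have
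$$|r|\le\kappa L^2\,|(Re)^\top J(R'e)| .$$
Decompose $R'e=a+e_\parallel+R'P_{N'}e$, where $e_\parallel$ is the projection of $e$ onto the line through $P_Nx$. The first term contributes nothing, and $|e_\parallel|\le L/\sqrt d$. The last term is uniform on a sphere of radius at most one in $N'$. A coordinate of such a vector has $2k$-th moment at most
$$\frac{(2k-1)!!}{(d-1)^k}\le\Big(\frac{k}{d-1}\Big)^k .$$
Since $|JRe|\le\kappa$, it follows that $\mathbb E\,r^{2k}\le(Ck/d)^k$.

Insert this bound in (5) and (4). Finally, $\int_{e^\perp}\varphi_\Sigma=(2\pi\Sigma_{jj})^{-1/2}\le\sqrt\kappa$, and constant factors can be absorbed into $C$ because $k\ge1$. ∎

#### A.2.3 Proof of Theorem 4.2

**(a)** Choose $d_p$ so that $D=o(d^{K+1})$. Write $f=f_{0,-j}$ and $T=Z_1/\sqrt{v_1(\Sigma)}$, which is defined with probability tending to one. On each fiber, $T$ is affine in $\eta$ and standard normal under $\mu$. We first show that
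$$\|\Pi_\mu H_l(T)\|_\mu=o_p(1)\qquad\text{for each fixed }l>K. \tag{6}$$

As in hidden-direction lower bounds [DKS17], we use a univariate function with vanishing low moments. Truncate $H_l$ to $[-r,r]$. Subtract its Gaussian projection onto the polynomials of degree at most $K$, truncated in the same way, and call the result $q$. Then $q$ is bounded, supported in $[-r,r]$, and orthogonal to all polynomials of degree at most $K$. Also $q\to H_l$ in Gaussian $L^2$ as $r\to\infty$.

Put $\psi=q(T)\exp(\eta^2/2)$. By Lemma A.1(ii), $\psi$ is orthogonal in $L^2(\nu)$ to the polynomials in $\eta$ of degree at most $K$. When $|\ell|\le L$, we have $|\eta|\le\kappa^2L+\kappa r$ on the support of $\psi$, so $\psi$ is bounded by a constant. Lemma 4.6, applied to a constant multiple of $\psi\mathbf 1\{|\ell|\le L\}$, and Lemma A.1(iii) give $\|\Pi_\nu\psi\|_\nu=o_p(1)$.

For every $h\in\mathcal L(\vartheta)$,
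$$\langle q(T),h\rangle_\mu=A^{-1}\langle\psi,h\rangle_\nu\le A^{-1}\|\Pi_\nu\psi\|_\nu\|h\|_\nu\le\|\Pi_\nu\psi\|_\nu\|h\|_\mu .$$
Thus $\|\Pi_\mu q(T)\|_\mu=o_p(1)$. Letting $r\to\infty$ proves (6).

Let $\delta=\|f-\Pi_\mu f\|_\mu$. Allowing different coefficients on different fibers can only reduce the error, so
$$\mathrm{bias}_j\ge\mathbb E[\delta^2\mid\Sigma,\vartheta]. \tag{7}$$
Put $\gamma_l=\langle f,H_l(T)\rangle_\mu$. Since $\|f\|_\mu=O_p(1)$, (6) gives $\langle f-\Pi_\mu f,H_l(T)\rangle_\mu=\gamma_l+o_p(1)$ for $l>K$. By Bessel's inequality, for fixed $K'>K$,
$$\Big(\sum_{K<l\le K'}\gamma_l^2-\delta^2\Big)_+\to0\quad\text{in probability}.$$
The left side is at most $\|f\|_\mu^2$, whose second moment is at most $\mathbb Eg(Z)^4=O(1)$. The convergence therefore holds in $L^1$, and (7) yields
$$\mathrm{bias}_j\ge\sum_{K<l\le K'}\mathbb E[\gamma_l^2\mid\Sigma]-o_p(1).$$
Each summand is a continuous function of the three variances $v_i(\Sigma)$. At their limits, the Hermite addition formula for $H_k(Z_0+Z_1+Z_2)$ evaluates it as $\sum_{k\ge l}\hat g_k^2\binom klv_1^lv_0^{k-l}$. Letting $K'\to\infty$ proves (a).

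**(b)** Fix an integer $r>K$, and use the activation $t\mapsto t^{r+1}$ with nonzero output weights. Draw $\binom{p+K-2}{K-1}$ independent standard Gaussian vectors $z_i$. For each $i$, include units with preactivations
$$c_0+c_1\beta^\top x+c_2\beta^\top\Omega x+c_3z_i^\top x .$$
Here $c$ ranges over a fixed finite set, chosen so that the $r$-th powers of these affine forms span the polynomials of degree at most $r$ in three variables. This rule satisfies Assumption 4.1 and has $M=O(p^K)$.

The first-layer derivatives span the products of these $r$-th powers with affine functions of $x$. Almost surely, the powers $(z_i^\top x)^l$ span all homogeneous polynomials of degree $l$, for each $l<K$. So the tangent space contains every product $P(S')Q(x)$ with $\deg P\le r-K$ and $\deg Q\le K$.

Define $Z_0$ and $Z_1$ using $S'$ in place of $S$. The tangent space then contains $Z_0^iZ_1^l$ for $i\le r-K$ and $l\le K$. By the end of Section A.2.1, the squared distance from $f$ to the span of these functions converges in probability. By the addition formula, its limit decreases to $B_K$ as $r\to\infty$. ∎

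#### A.2.4 Proof of Theorem 4.3(a)

Choose $d_p$ with $d_p/\log n\to\infty$. Choose $L$ so that $\mathbb P(\mathcal E_L\mid\Sigma)\ge1/2$ with probability tending to one. Fix $\varepsilon>0$, and let $k=\lceil\varepsilon\log n\rceil$.

In the probit model,
$$f=\Phi\Big((Z_0+Z_1)\big/\sqrt{1+v_2(\Sigma)}\Big).$$
On a fiber, this equals $\Phi(u_0+u_1t)$, where $t=(\eta-\ell)/\tau$ is standard normal under $\nu$. On $\mathcal E_L$, Lemma A.1(i) gives $|u_0|\le2L$, and
$$|u_1|=\tau\sqrt{v_2(\Sigma)/(1+v_2(\Sigma))}$$
lies between a positive constant and one. By Lemma A.2, we can choose $\psi\in\{H_k(t),H_{k+1}(t)\}$ with $|\langle f,\psi\rangle_\nu|\ge2c^k$ on $\mathcal E_L$. The constant $c$ does not depend on $\varepsilon$.

By Lemma 4.6 and Markov's inequality,
$$\mathbb P\big(\mathcal E_L,\ \|\Pi_\nu\psi\|_\nu>c^k\big)\le\sqrt{D\,\big(Ck/(c^4d)\big)^k}\to0,$$
because $D\le n^{O(1)}$ and $k/d\to0$. So, with probability tending to one, the event $\mathcal E_L\cap\{\|\Pi_\nu\psi\|_\nu\le c^k\}$ has conditional probability at least $1/4$ given $(\Sigma,\vartheta)$.

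On this event, $|f|\le1$ implies
$$\|f-\Pi_\nu f\|_\nu\ge|\langle f,\psi\rangle_\nu|-\|\Pi_\nu\psi\|_\nu\ge c^k .$$
By Lemma A.1(ii), $\delta^2\ge c^{2k}/A$, where $A\le\kappa\exp(\kappa^2L^2/2)$. Hence (7) gives $\mathrm{bias}_j\ge c'n^{-2\varepsilon\log(1/c)}$ with probability tending to one, for a constant $c'>0$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

#### A.2.5 Proof of Theorem 4.3(b)

Conditioning on $X_{-j}$ multiplies the squared norm of the degree-$i$ Hermite component of $f_0$ by $(1-v_2(\Sigma)/\operatorname{Var}Z)^i$. The ratio $v_2(\Sigma)/\operatorname{Var}Z$ is at least the constant $\beta_j^2/(\kappa^2|\beta|^2)$. So a polynomial in $Z_0+Z_1$ of degree $k=O(\log n)$ approximates $f_{0,-j}$ with squared error at most $1/n$.

Take $\binom{p+k}{k}\le2^{p+k}=n^{O(1)}$ units $(b+w^\top x)^k$ with independent standard Gaussian parameters. Almost surely they span all polynomials of degree at most $k$, and this rule satisfies Assumption 4.1. ∎

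#### A.2.6 Proofs of Corollary 4.4 and Proposition 3.3

For the corollary, we may assume $c\le1/4$. The $t_i$ have conditional second moment $O_p(1)$. So the estimator is within $O_p(n^{-1/2})$ of (2), and the interval has length $O_p(n^{-1/2})$. Also
$$\|\hat h-f_{0,-j}\|_j\ge\mathrm{bias}_j^{1/2}-O_p(n^{-c}).$$
By Theorem 4.3(a), $n^{2c}(\widehat{\mathrm{VI}}_j-\mathrm{VI}_j)\to\infty$ in probability. The interval therefore misses $\mathrm{VI}_j$ with probability tending to one.

For the proposition, we use [GKKW02, Theorem 11.5] in the following form. Suppose $|Y|\le1$, and the regression function belongs to a class of functions bounded by one whose subgraphs have VC dimension $V\ge1$. Then least squares over this class has expected squared $L^2$ error $O(V\log n/n)$.

Both $f_0$ and $f_{0,-j}$ are probit neurons with bounded weights, and $V\le p+1$. So both error terms in (2) are $o_p(n^{-1/2})$. The $t_i$ are bounded, and their conditional variance is at least
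$$4\,\mathbb E\big[(f_0-f_{0,-j})^2f_0(1-f_0)\mid\Sigma\big]-o_p(1),$$
whose first term is bounded away from zero. The Berry–Esseen theorem and the consistency of the sample variance give nominal coverage. ∎

#### A.2.7 Proof of Proposition 5.1

We use a random projection. Draw independent $s_1,\dots,s_D\sim\mathcal N(0,I_M)$. Let $\mathcal L$ be spanned by $h_{\theta_f}$ and the functions $\langle s_i,\nabla_\theta h_{\theta_f}\rangle$. If rotations act on each $s_i$ as they act on $\theta$, this is an equivariant linear model of dimension at most $D+1$.

Conditionally on everything except the $s_i$, the element
$$D^{-1}\sum_i\langle s_i,\Delta\theta\rangle\langle s_i,\nabla_\theta h_{\theta_f}(x)\rangle$$
has mean $\langle\Delta\theta,\nabla_\theta h_{\theta_f}(x)\rangle$ and variance at most $2|\Delta\theta|^2|\nabla_\theta h_{\theta_f}(x)|^2/D$. Thus $\tilde h$ is within $O_p(\sqrt{M'/D})$ of $\mathcal L$. Apply the lower bounds to $\mathcal L$, with $M'\ll D\ll p^{K+1}$ for Theorem 4.2(a) and $D=\lceil nM'\rceil$ for Theorem 4.3(a). ∎

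#### A.2.8 Proof of Theorem 5.2

**(a)** Put $r=p-s-1$, and choose algebraically independent reals $t_1,\dots,t_p$. For independent standard normal variables $Z,\xi_0,\dots,\xi_{r-1}$ and a large $L$, let
$$X_i=Zt_i^r+L\sum_{k<r}\xi_kt_i^k .$$
For $|I|=s$, Lagrange interpolation gives $Z=\sum_{i\notin I}w_i^{(I)}X_i$, where
$$w^{(I)}_i=\frac{\prod_{k\in I}(t_i-t_k)}{\prod_{k\ne i}(t_i-t_k)} .$$
So each such $I$ has importance zero, and its reduced model is one ReLU unit. This also proves the converse statement.

Say that a unit with weights $w$ *serves* $I$ if $w_{-I}\ne0$ and its angle with the line through $w^{(I)}$ is less than $\delta$. For $I\ne I'$, choose distinct $i,i'\notin I\cup I'$. By algebraic independence, the ratios $w_i^{(I)}/w_{i'}^{(I)}$ and $w_i^{(I')}/w_{i'}^{(I')}$ are finite and different. Hence, for a small $\delta$ depending only on the $t_i$, each unit serves at most one set.

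Suppose no unit serves $I$. After the deletion, the preactivation of a unit has the form
$$b+\lambda(w_{-I})Z+L\langle Aw_{-I},\xi\rangle,$$
where $\lambda$ is linear and $A$ is a Vandermonde matrix whose kernel is spanned by $w^{(I)}$. By compactness, $|\lambda(w_{-I})|\le C|Aw_{-I}|$, with $C$ independent of $L$ and $\theta$.

A nonconstant preactivation therefore vanishes at some $|Z|\le z$ with probability at most $Cz/L$ over $\xi$. If this happens for no unit, every function in the tangent space is affine in $Z$ on $[-z,z]$. Thus
$$\mathrm{bias}_I\ge(1-mCz/L)\min_{c_0,c_1}\mathbb E\big[(Z_+-c_0-c_1Z)^2\,\mathbf 1\{|Z|\le z\}\big].$$
As $z\to\infty$, the minimum tends to $\operatorname{Var}(|Z|/2)=\frac14-\frac1{2\pi}$. Take $z$ and then $L$ large.

**(b)** Put $q=p/2$, and write $V=\rho U+\sqrt{1-\rho^2}\,\xi$, with $(U,\xi)$ standard Gaussian. Let $I_U$ index the deleted coordinates of $U$, and let $J$ index the retained coordinates of $V$. Condition on $J$.

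For a function $h$ of $(U,\xi)$, represent its degree-$k$ Hermite component by a symmetric tensor, normalized so that $H_k(v^\top\cdot)$ corresponds to $v^{\otimes k}$ for unit $v$. Let $A_k(h)$ be the restriction of this tensor to the coordinates $\xi_J$. Then $\mathbb Eh^2\ge\sum_k|A_k(h)|^2$.

Each tangent function of unit $i$ is a function of its preactivation times an affine function. The coefficient vector $y_i$ of $\xi_J$ in that preactivation does not depend on $I_U$. So for $k\ge2$, the map $A_k$ sends the masked tangent space into
$$\mathcal W_k=\sum_{i\le m}\operatorname{Sym}\big(y_i^{\otimes(k-1)}\otimes\mathbb R^J\big).$$
This space has dimension at most $mq$ and does not depend on $I_U$.

The conditional mean of $Z$ given the retained variables is
$$q^{-1/2}\Big(\sum_{i\notin I_U}U_i+\rho\sum_{i\in I_U\cap J}V_i\Big).$$
Hence
$$A_k(f_{0,-I})=\hat g_k\big(\rho^2(1-\rho^2)/q\big)^{k/2}\,\mathbf 1_{I_U\cap J}^{\otimes k}.$$
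Write $\mathbf 1_{I_U\cap J}=t\mathbf 1_J+\sqrt{t(1-t)}\,\zeta$, where the $\zeta_i$ are independent with mean zero and variance one. Expand the tensor power in the orthonormal functions $\prod_{i\in B}\zeta_i$, for $B\subset J$.

The coefficients with $|B|=k$ are $\binom{|J|}k$ orthogonal tensors, each of squared norm $k!\,(t(1-t))^k$. Their projections onto $\mathcal W_k$ have total squared norm at most $mq$ times this value. By Parseval's identity,
$$\mathbb E_{I_U}\operatorname{dist}^2\big(\mathbf 1_{I_U\cap J}^{\otimes k},\mathcal W_k\big)\ge k!\,\big(t(1-t)\big)^k\Big(\tbinom{|J|}k-mq\Big).$$
Average over $J$, using $\mathbb E\binom{|J|}k=(1-t)^k\binom qk$. For $k>K$, we have $mq=o(q^k)$. Sum over $K<k\le K'$, let $q\to\infty$, and then let $K'\to\infty$. ∎
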